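# Uniqueness and non-uniqueness for the planar Signorini problem with small Coulomb friction

Claude

*Autonomous unpublished manuscript*

We study the static Signorini problem with Coulomb friction for a bounded planar elastic body whose contact boundary is smooth and separated from the clamped part. If the elastic moduli are smooth near the contact boundary, then below a friction threshold, which is independent of the data, there is exactly one solution for all $L^2$ forces and all $H^1$ gaps. Continuity of the moduli does not suffice. If the contact boundary contains a segment, there are continuous moduli such that, for every positive friction coefficient, some smooth load has two solutions.

**Keywords:** Coulomb friction, Signorini problem, uniqueness, complementarity set, Aubin property

**MSC:** 74M10, 74M15, 49J53, 35J87

## 1. Introduction

The subject of this paper is the non-convex set
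$$
\mathbb K_{\mathcal F}:=\Big\{(g,s,p,q)\in (H^{1/2})^2\times (H^{-1/2})^2:\ 
\begin{array}{l} g\ge0,\ p\ge0,\ \langle p,g\rangle=0,\\ |q|\le \mathcal Fp,\ \langle q,s\rangle=-\langle \mathcal Fp,|s|\rangle\end{array}\Big\}.
\tag{1.1}
$$
It describes contact with Coulomb friction along a part $\Gamma_C$ of the boundary of an elastic body $\Omega\subset\mathbb R^2$. Here $g$ is the gap, $s$ the slip, $p$ the pressure, $q$ the friction force and $\mathcal F\ge0$ the friction coefficient. The first line is the boundary version of the complementarity set of [Harder, Wachsmuth, 2017]. Coupling (1.1) with linear elasticity gives the Signorini–Coulomb problem, see Section 2.1.

Variational analysis applies to the control of the obstacle problem because that problem has a single-valued, Lipschitz continuous solution operator. For Coulomb friction, the same programme has been carried out after discretization [Beremlijski et al., 2002; 2009]. The classical bound on $\mathcal F$ which ensures uniqueness there tends to zero with the mesh size [Haslinger, 1983].

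The continuous problem goes back to [Duvaut, Lions, 1972]. Existence results are found in [Nečas, Jarušek, Haslinger, 1980; Eck, Jarušek, 1998; Ballard, Iurlano, 2023]. Multiple solutions occur for large friction [Hild, 2004]. By [Renard, 2006], a solution is unique if its sliding direction is a multiplier of $H^{1/2}$ and $\mathcal F$ is small in terms of the multiplier norm, which is a condition on the unknown solution. Whether small friction alone implies uniqueness is recorded as open in [Ballard, Iurlano, 2021, Section 1].

We start from the observation of [Harder, Wachsmuth, 2017] that, near a biactive point, the contact set may be a fine perforation, which acts like the "strange term" of [Cioranescu, Murat, 1997]. If $\mathcal F\le F$, the difference of two sufficiently regular elements of $\mathbb K_{\mathcal F}$ satisfies
$$
pg\le0,\qquad qs\le F|p||s|. \tag{1.2}
$$
Up to approximation, the first inequality says $p=-kg$ with a strange term $k\ge0$ on which there is no bound. The second one involves $|p|$, which is not controlled by the $H^{-1/2}$-norm of $p$. Thus one needs an estimate which is uniform in $k$ and in the sign pattern of $ps$.

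We prove the following. Throughout, $\Gamma_C$ consists of finitely many compact arcs inside a smooth part of $\partial\Omega$, away from the clamped boundary.

* Let the moduli be smooth near $\Gamma_C$. They may be anisotropic and heterogeneous, and merely bounded elsewhere. For each $\beta<1$ there is $F_0>0$ such that, for continuous $\mathcal F\le F_0$, all $L^2$ forces and all $H^1$ gaps, there is exactly one solution. It depends Lipschitz continuously on the data in $H^\beta(\Omega)$ (Theorem 4.2).
* Let $\Gamma_C$ contain a segment. Arbitrarily close to any constant isotropic tensor there is a continuous, in general anisotropic, tensor such that for every constant $\mathcal F>0$ some smooth load has two solutions (Theorem 5.5).
* In the same geometry, with constant isotropic moduli and any small constant $\mathcal F>0$, the solution map fails to have the Aubin property between the energy spaces (Corollary 5.6).

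To our knowledge, these results are new. Several of the tools have predecessors. Positive adjoint solutions are used as weights for non-divergence equations in [Fabes, Stroock, 1984], and for constant coefficients our weights are of the type of [Helson, Szegő, 1960]. Holomorphic functions and Lewy–Stampacchia estimates are applied to steady sliding on a half-plane in [Ballard, Iurlano, 2021]. The counterexample is in the spirit of the singular elliptic measures of [Modica, Mortola, 1980; Caffarelli, Fabes, Kenig, 1981].

Section 2 states the problem and reduces it to the unit circle. The uniform estimate is proved in Section 3 and applied in Section 4. Section 5 contains the counterexample, whose tools are collected in Appendix A.

## 2. Preliminaries

Smooth means $C^\infty$, and $C$ denotes a generic constant. We write $v=v^+-v^-$ and $\|\cdot\|_m$ for the $L^m$-norm on a curve. The unit disc is $\mathbb D$, and $\mathbb T=\partial\mathbb D$ is parametrized by the angle $x$. The operator $\Lambda$ on $\mathbb T$ has the symbol $|n|$; it is the normal derivative of the harmonic extension. We use the standard calculus of classical pseudodifferential operators [Hörmander, 1985, Chapters 18, 20], together with their boundedness between the spaces $W^{k,m}$ for $1<m<\infty$.

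### 2.1. The contact problem

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain and let $\Gamma_D\subset\partial\Omega$ be relatively open and non-empty. Let $\Sigma\subset\partial\Omega\setminus\overline{\Gamma_D}$ be relatively open and smooth. The contact boundary $\Gamma_C\subset\Sigma$ is a finite union of disjoint compact arcs of positive length. With the inner normal $\nu$ and a unit tangent $\tau$ on $\Sigma$, we set $\operatorname{tr}u:=(u\cdot\nu,u\cdot\tau)$.

An *elasticity tensor* $\mathbb A$ is a bounded measurable field of symmetric, uniformly positive definite linear maps on the symmetric $2\times2$ matrices. With the symmetric gradient $e(u)$, put
$$
V:=\{u\in H^1(\Omega)^2:u=0\text{ on }\Gamma_D\},\qquad a(u,w):=\int_\Omega\mathbb Ae(u):e(w).
$$
The data are
$$
(f,h,\psi)\in\mathcal X:=L^2(\Omega)^2\times L^2(\partial\Omega)^2\times H^1(\Gamma_C)^2,\qquad \ell(w):=\int_\Omega f\cdot w+\int_{\partial\Omega}h\cdot w .
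$$
Here $\psi_1$ is the initial gap, and $\psi_2$ accounts for the previous slip in a time-incremental problem. Let $\mathcal F:\Gamma_C\to[0,\infty)$ be continuous. A *solution* is a function $u\in V$ for which there is a traction $t=(p,q)\in H^{-1/2}(\Sigma)^2$, supported in $\Gamma_C$, with
$$
a(u,w)=\ell(w)+\langle t,\operatorname{tr}w\rangle\quad\forall w\in V,\qquad(\operatorname{tr}u+\psi,\,t)\in\mathbb K_{\mathcal F}. \tag{2.1}
$$
This is the usual weak formulation. In (1.1), $g\ge0$ is required a.e. on $\Gamma_C$. The non-negative functional $p$ is a measure which does not charge sets of capacity zero, and $|q|\le\mathcal Fp$ is an inequality between measures. Pairings are integrals of quasi-continuous representatives. In particular, $g=0$ holds $p$-a.e.

For $t$ with compact support in $\Sigma$, let $\mathcal Pt\in V$ be the displacement generated by $t$, that is, $a(\mathcal Pt,w)=\langle t,\operatorname{tr}w\rangle$ for all $w\in V$. We set $N:=\operatorname{tr}\mathcal P$.

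### 2.2. Reduction to the circle

Until the end of Section 4 we assume that

**(S)** $\mathbb A$ is smooth in a relative neighbourhood of $\Sigma$ in $\overline\Omega$.

The traction problem is then a regular elliptic boundary value problem near $\Sigma$. Hence $N$ is a classical pseudodifferential operator of order $-1$ on $\Sigma$. By local regularity, the rest of the body contributes only a smoothing operator.

We identify a neighbourhood of $\Gamma_C$ in $\Sigma$ with an open subset of $\mathbb T$, transporting tractions as densities. Let $\chi$ be a cut-off function supported in this set and equal to $1$ near $\Gamma_C$. The operator
$$
\mathcal N:=\chi N\chi+(1-\chi)(1+\Lambda)^{-1}(1-\chi)
$$
is real, self-adjoint and coercive on $H^{-1/2}(\mathbb T)^2$. If $t$ is supported in $\Gamma_C$, then $\mathcal Nt=Nt$ near $\Gamma_C$. The inverse $\mathcal D:=\mathcal N^{-1}$ is classical of order one and coercive on $H^{1/2}(\mathbb T)^2$. Its principal symbol is Hermitian and positive definite, and its values at $\xi$ and $-\xi$ are complex conjugates.

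We may multiply $g,s$ by smooth positive functions and divide $p,q$ by the same functions. This only multiplies $\mathcal F$ by a fixed smooth function. We can therefore assume that the principal symbol for $\xi>0$ is $\xi\left(\begin{smallmatrix}1&\kappa\\ \bar\kappa&1\end{smallmatrix}\right)$, with a smooth complex function $\kappa$ satisfying $|\kappa|<1$. For real $u$ we put $\mathcal Gu:=\Lambda u+iu'$. Then, up to an operator of order zero,
$$
\mathcal D(g,s)=\big(\operatorname{Re}(\mathcal Gg+\bar\kappa\,\mathcal Gs),\ \operatorname{Re}(\mathcal Gs+\kappa\,\mathcal Gg)\big). \tag{2.2}
$$

Let $u_\ell\in V$ solve $a(u_\ell,\cdot)=\ell$. Its trace belongs to $H^1_{\rm loc}(\Sigma)^2$. So there is $v_0\in H^1(\mathbb T)^2$, depending linearly and continuously on the data in $\mathcal X$, which represents $\operatorname{tr}u_\ell+\psi$ on $\Gamma_C$. Through $u=u_\ell+\mathcal Pt$, problem (2.1) is equivalent to
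$$
\mathcal D(v-v_0)=t\ \text{ on }\mathbb T,\qquad \operatorname{supp}t\subset\Gamma_C,\qquad(v,t)\in\mathbb K_{\mathcal F}. \tag{2.3}
$$

### 2.3. A Green formula

We extend $\kappa$ and $v=(g,s)$ harmonically to $\mathbb D$ and set $c:=1-|\kappa|^2>0$. Gradients are regarded as complex numbers, and the dot is the Euclidean product. A smooth harmonic function satisfies $\nabla u=e^{ix}\mathcal Gu$ on $\mathbb T$. The bilinear form
$$
\mathsf e(\xi,\eta):=c\,\xi_1\cdot\eta_1+(\xi_2+\kappa\xi_1)\cdot(\eta_2+\kappa\eta_1),\qquad\xi,\eta\in\mathbb C^2, \tag{2.4}
$$
is uniformly positive definite. Integration by parts and (2.2) give
$$
\int_{\mathbb D}\mathsf e(\nabla v,\nabla W)=\langle\mathcal Dv,W\rangle+\mathcal R(v,W),\qquad
\mathcal R(v,W)=\int_{\mathbb T}R_0v\cdot W+\int_{\mathbb D}(Q\nabla v)\cdot W, \tag{2.5}
$$
for $v\in H^{1/2}(\mathbb T)^2$ and $W\in H^1(\mathbb D)^2$. Here $R_0$ has order zero, and $Q$ is a bounded coefficient built from $\nabla\kappa$.

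## 3. An estimate which is uniform in the strange term

In this section we fix $r\in(1,2]$ and $m\in[8,\infty)$ with $1/r+2/m\le1$. Constants depend only on $\mathcal D$, $r$ and $m$. For $z\in\mathbb D$ we write $y:=1-|z|$.

We first treat the linear relations $p=-kg$ and $q=F\vartheta p+\hat q$, where $|\vartheta|\le1$ and $\hat qs\le0$. The following lemma provides an approximate solution $(\zeta,\rho)$ of the adjoint problem. Its second component is positive and will serve as a weight.

**Lemma 3.1.** Let $F>0$ be sufficiently small. For all smooth $k\ge0$ and $|\vartheta|\le1$ on $\mathbb T$ there are harmonic functions $\zeta,\rho\in C^\infty(\overline{\mathbb D})$ with $\rho>0$ and $|\zeta|\le F\rho$ on $\overline{\mathbb D}$ such that, with
$$
j:=c^{-1}k\,(\zeta+F\vartheta\rho)\ \text{ on }\mathbb T,\qquad E:=\nabla\rho+\kappa\nabla\zeta\ \text{ in }\mathbb D,
$$
we have
$$
\|\rho-1\|_m+\|\Lambda\zeta+j\|_m\le CF,\qquad|E|\le CFy^{-1/m},\qquad\rho\ge\tfrac12y^{2F}. \tag{3.1}
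$$
Neither $C$ nor the bound on $F$ depends on $k$ or $\vartheta$.

*Proof.* **Step 1** (A cooperative system)**:** Put
$$
\omega_\pm=a_\pm+ib_\pm:=(1\mp F\kappa)^{-1},\qquad k_\pm:=\frac{k(1\pm\vartheta)}{2c}\ge0 .
$$
Then $a_\pm>0$. For smooth pairs $u=(u_+,u_-)$ on $\mathbb T$, define
$$
(\mathcal Lu)_\pm:=a_\pm\Lambda u_\pm+b_\pm u_\pm'+k_\pm(u_\pm-u_\mp).
$$
At a maximum point of $\max(u_+,u_-)$, the corresponding component of $\mathcal Lu$ is non-negative. So the range of $\mathcal L$ misses the open cone of strictly negative pairs in $C(\mathbb T)^2$. By the Hahn–Banach theorem, it is annihilated by a non-zero pair of non-negative measures $\phi_\pm$. That is,
$$
\Lambda(a_\pm\phi_\pm)-(b_\pm\phi_\pm)'\pm(k_+\phi_+-k_-\phi_-)=0. \tag{3.2}
$$
This system is elliptic, so the $\phi_\pm$ are smooth. We extend them harmonically and set
$$
\rho:=\tfrac12(\phi_++\phi_-),\qquad\zeta:=\tfrac F2(\phi_+-\phi_-),
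$$
normalized by $\rho(0)=1$. Then $|\zeta|\le F\rho$ and $k_+\phi_+-k_-\phi_-=j/F$.

**Step 2** (Estimates on the circle)**:** We have $\omega_\pm=1+O(F)$ in every $C^l$-norm. Commuting the coefficients in (3.2) therefore gives
$$
\operatorname{Re}(\omega_\pm\mathcal G\phi_\pm)\pm j/F=r_\pm,\qquad\|r_\pm\|_m\le CF\|\rho\|_m .
$$
Let $E_0:=\mathcal G\rho+\kappa\,\mathcal G\zeta=e^{-ix}E|_{\mathbb T}$. From $\phi_\pm=\rho\pm\zeta/F$ we get $\omega_\pm\mathcal G\phi_\pm=\omega_\pm E_0\pm\mathcal G\zeta/F$. Thus
$$
\operatorname{Re}(\omega_\pm E_0)\pm(\Lambda\zeta+j)/F=r_\pm. \tag{3.3}
$$
Adding the two equations eliminates $k$ and $\vartheta$, and yields
$$
\|\operatorname{Re}E_0\|_m\le CF(\|\rho\|_m+\|E_0\|_m).
$$

Let $\Pi$ be the projection onto the frequencies $n\ge0$. Since $\Pi\mathcal G=0$, we have $\Pi E_0=[\Pi,\kappa]\mathcal G\zeta$, and this commutator is smoothing. By the theorem of M. Riesz, $E_0-\Pi E_0$ is controlled in $L^m$ by its real part. Hence $\|E_0\|_m\le C(\|\operatorname{Re}E_0\|_m+\|\zeta\|_m)$. For small $F$ it follows that $\|E_0\|_m\le CF\|\rho\|_m$.

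Next, $\Lambda\rho=\operatorname{Re}(E_0-\kappa\,\mathcal G\zeta)$ and $\rho$ has mean one. Therefore
$$
\|\rho-1\|_m\le C(\|E_0\|_m+\|\zeta\|_m)\le CF\|\rho\|_m .
$$
For small $F$ this bounds $\|\rho\|_m$. Together with (3.3), we obtain the first estimate in (3.1) and $\|E_0\|_m+\|\zeta\|_m\le CF$.

**Step 3** (Estimates in the disc)**:** Let $P_z$ be the Poisson kernel. For fixed $z$, the function $\nabla\rho+\kappa(z)\nabla\zeta$ is harmonic, so
$$
E(z)=\int_{\mathbb T}P_z\,e^{ix}E_0+\int_{\mathbb T}P_z\,(\kappa(z)-\kappa)\,e^{ix}\,\mathcal G\zeta .
$$
The function $P_z(\kappa(z)-\kappa)e^{ix}$ and its derivative are bounded by $CP_z$. Moreover, $\|P_z\|_{m'}\le Cy^{-1/m}$ and $\|\mathcal G\zeta\|_{W^{-1,m}}\le CF$. This proves the bound on $E$.

Harnack's inequality $|\nabla\phi_\pm|\le2\phi_\pm/y$ gives $|\nabla\zeta|\le2F\rho/y$, and hence $|\nabla\rho|\le2F\rho/y+|E|$. Thus the outward radial derivative of $y^{-2F}\rho$ is at least $-CFy^{-2F-1/m}$. Integration from the origin gives $\rho\ge\frac12y^{2F}$. Since $\rho$ is Lipschitz continuous and $2F<1$, it cannot vanish on $\mathbb T$ either. ∎

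We now test the equation with a function built from this pair.

**Lemma 3.2.** Let $F,k,\vartheta,\zeta,\rho$ be as in Lemma 3.1, with $F$ sufficiently small. Let $v=(g,s)\in W^{1,r}(\mathbb T)^2$ and $\hat q\in L^r(\mathbb T)$ satisfy $\hat qs\le0$. Put
$$
p:=-kg,\qquad t:=(p,F\vartheta p+\hat q),\qquad W:=(\rho g+\zeta s,\ \rho s),
$$
as well as $X:=\int_{\mathbb D}\rho|\nabla v|^2$ and $L:=\|v\|_m$. Then
$$
\int_{\mathbb D}\rho\,\mathsf e(\nabla v,\nabla v)\le\mathcal R(v,W)+C\|\mathcal Dv-t\|_r\,L+CF(X+L^2). \tag{3.4}
$$

*Proof.* The extension of $v$ belongs to $H^1(\mathbb D)\cap C(\overline{\mathbb D})$, which justifies the integrations by parts below. Set
$$
Y:=\int_{\mathbb T}k\rho g^2,\qquad I:=\int_{\mathbb D}\frac{g^2|\nabla\zeta|^2}{\rho}.
$$
The $L^m$-means of a harmonic function over concentric circles increase with the radius. For $F\le1/8$, (3.1) therefore gives
$$
\int_{\mathbb D}\rho|v|^2\le CL^2,\qquad\int_{\mathbb D}\frac{|v|^2|E|^2}\rho\le CF^2\int_{\mathbb D}|v|^2y^{-1/2}\le CF^2L^2. \tag{3.5}
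$$

**Step 1** (A Caccioppoli inequality)**:** Testing $\Delta\zeta=0$ with $g^2\zeta/\rho$ yields
$$
I=\int_{\mathbb D}\frac{g^2\zeta}{\rho^2}\nabla\zeta\cdot\nabla\rho-2\int_{\mathbb D}\frac{g\zeta}\rho\nabla\zeta\cdot\nabla g+\int_{\mathbb T}\frac{g^2\zeta}\rho\Lambda\zeta .
$$
We use $|\zeta|\le F\rho$, $|\nabla\rho|\le|\nabla\zeta|+|E|$ and $|j|\le CFk\rho$. By (3.1) and (3.5), the right-hand side is at most
$$
FI+CF^2L\sqrt I+2F\sqrt{IX}+CF^2(Y+L^2).
$$
Consequently,
$$
I\le CF^2(X+Y+L^2). \tag{3.6}
$$

**Step 2** (The interior terms)**:** The product rule and (2.4) give
$$
\begin{aligned}
\mathsf e(\nabla v,\nabla W)={}&\rho\,\mathsf e(\nabla v,\nabla v)+\nabla(cgs)\cdot\nabla\zeta\\
&+\mathsf e\big(\nabla v,(\zeta\nabla s+g\nabla\rho,0)\big)+s(\nabla s+\kappa\nabla g)\cdot E-g\,\nabla(cs)\cdot\nabla\zeta .
\end{aligned}
$$
By (3.5), the integral of the second line is bounded in modulus by
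$$
C\big(FX+FL\sqrt X+\sqrt I(\sqrt X+L)\big).
$$
The integral of $\nabla(cgs)\cdot\nabla\zeta$ equals $\int_{\mathbb T}cgs\,\Lambda\zeta$. With (3.1) and (3.6), we obtain
$$
\int_{\mathbb D}\mathsf e(\nabla v,\nabla W)\ge\int_{\mathbb D}\rho\,\mathsf e(\nabla v,\nabla v)-\int_{\mathbb T}cgs\,j-CF(X+Y+L^2).
$$

**Step 3** (The boundary terms)**:** By the definition of $j$,
$$
\int_{\mathbb T}t\cdot W=-Y+\int_{\mathbb T}ps\,(\zeta+F\vartheta\rho)+\int_{\mathbb T}\rho\,\hat qs\le-Y-\int_{\mathbb T}cgs\,j .
$$
Hölder's inequality gives $\int_{\mathbb T}(\mathcal Dv-t)\cdot W\le C\|\mathcal Dv-t\|_rL$. We insert these estimates into (2.5). The two terms containing $j$ cancel, and $-Y$ absorbs $CFY$. ∎

The next theorem is the central estimate of the paper.

**Theorem 3.3.** For every $r\in(1,2]$ and $\theta<1/2$ there are $F>0$ and $C$ such that
$$
\|v\|_{H^\theta(\mathbb T)}\le C\,\|\mathcal Dv-t\|_r
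$$
for all $v=(g,s)\in W^{1,r}(\mathbb T)^2$ and $t=(p,q)\in L^r(\mathbb T)^2$ which satisfy (1.2) a.e.

*Proof.* By increasing $\theta$, we may assume $H^\theta(\mathbb T)\hookrightarrow L^m(\mathbb T)$.

**Step 1** (Approximation)**:** We claim that every pair satisfying (1.2) is a limit in $W^{1,r}\times L^r$ of pairs as in Lemma 3.2. Put $\vartheta:=\operatorname{sgn}(ps)$ and $\hat q:=q-F\vartheta p$, so that $\hat qs\le0$.

The functions $g_\varepsilon:=\operatorname{sgn}(g)(|g|-\varepsilon)^+$ converge to $g$ in $W^{1,r}$. Since $g$ is uniformly continuous, every sufficiently fine mollification $\tilde p$ of $p$ satisfies $\tilde pg_\varepsilon\le0$. For small $\delta>0$, set $\tilde g:=g_\varepsilon-\delta\tilde p$. Then $\tilde p=-k\tilde g$ with a measurable function $0\le k\le1/\delta$. Finally, we mollify $k$ and $\vartheta$, keeping $\tilde g$, $s$ and $\hat q$ fixed. This proves the claim.

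**Step 2** (Compactness)**:** Suppose that the theorem is false. By Step 1, there are $F_n\to0$ and pairs $(v_n,t_n)$ as in Lemma 3.2 with
$$
\|v_n\|_{H^\theta}=1,\qquad\|\mathcal Dv_n-t_n\|_r\to0.
$$
Since $|\mathcal R(v_n,W_n)|\le C(1+\sqrt{X_n})$, inequality (3.4) shows that $X_n$ is bounded.

For $0<\theta'<1/2$, the integral $\int_{\mathbb D}y^{1-2\theta'}|\nabla v|^2$ is equivalent to the squared $H^{\theta'}(\mathbb T)$-seminorm. As $\rho_n\ge\frac12y^{2F_n}$, the sequence $v_n$ is bounded in each of these spaces. A subsequence thus converges in all of them to some $v$ with $\|v\|_{H^\theta}=1$.

By (3.1), $\rho_n\to1$ locally uniformly in $\mathbb D$. Also, $W_n\to v$ in $L^2$ on concentric circles, uniformly in the radius. Hence $y^{-1/4}W_n\to y^{-1/4}v$ and $y^{1/4}\nabla v_n\to y^{1/4}\nabla v$ in $L^2(\mathbb D)$, and so $\mathcal R(v_n,W_n)\to\mathcal R(v,v)$. Fatou's lemma and (3.4) give
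$$
\int_{\mathbb D}\mathsf e(\nabla v,\nabla v)\le\mathcal R(v,v)<\infty .
$$
Therefore $v\in H^{1/2}(\mathbb T)^2$, and (2.5) yields $\langle\mathcal Dv,v\rangle\le0$. Coercivity forces $v=0$, a contradiction. ∎

## 4. Uniqueness for smooth moduli

Theorem 3.3 needs tractions in $L^r$, whereas the tractions in (2.1) are only measures. The next lemma closes this gap for every solution. We write
$$
U\mu(x):=-\frac1\pi\int_{\mathbb T}\log|e^{ix}-e^{i\xi}|\,\mathrm d\mu(\xi),\qquad[\mu]_\alpha:=\sup_{I\text{ arc}}\frac{|\mu|(I)}{|I|^\alpha}.
$$
Then $\Lambda U\mu=\mu-\bar\mu$, where $\bar\mu$ is the mean. Recall that $\|U\mu\|_{C^\alpha}\le C[\mu]_\alpha$ for $0<\alpha<1$. A bound on $[\mu]_\alpha$ also gives a bound in $H^{-1/2+\alpha/4}$, and hence compactness in $H^{-1/2}$.

**Lemma 4.1.** There are absolute constants $\alpha\in(0,1/2]$, $r\in(1,2]$ and $\varepsilon_0>0$ with the following properties. Let $\mu\in H^{-1/2}(\mathbb T)$ be a non-negative measure supported in $\Gamma_C$, and let $G\in C(\mathbb T)$. Suppose that $g:=U\mu+G$ is non-negative a.e. on $\Gamma_C$ and vanishes $\mu$-a.e.

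(a) If $\operatorname{osc}_IG\le\mu(I)+K|I|^\alpha$ for all arcs $I$, then $[\mu]_\alpha\le C(K+\mu(\mathbb T))$, where $C$ depends only on $\Gamma_C$.

(b) If $G'$ is a measure with $|G'|\le\varepsilon_0\mu+b\,\mathrm dx$ for some $0\le b\in L^2(\mathbb T)$, then $\mu\in L^r(\mathbb T)$.

*Proof.* (a): Let $x_0\in\Gamma_C$ satisfy $g(x_0)=0$. Put $d(\xi):=|e^{i\xi}-e^{ix_0}|$ and
$$
\Psi(R):=\int\log\Big(1+\frac Rd\Big)\mathrm d\mu,\qquad\text{so that}\qquad R\Psi'(R)=\int\frac R{R+d}\,\mathrm d\mu .
$$
For $R\le R_0$, where $R_0\le1$ depends on $\Gamma_C$, there is an arc $I\subset\Gamma_C$ of length $R$ with endpoint $x_0$. By distinguishing $d\le2R$ from $d>2R$, one finds
$$
\frac1R\int_I\log\frac{|e^{ix}-e^{i\xi}|}{R+d(\xi)}\,\mathrm dx\ge-C\frac R{R+d(\xi)} .
$$
The mean of $g$ over $I$ is at least $g(x_0)$, and $\mu(I)\le2R\Psi'(R)$. Hence
$$
\Psi(R)\le C_1R\Psi'(R)+\pi KR^\alpha
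$$
with an absolute constant $C_1\ge1$. We choose $\alpha:=1/(2C_1)$. Then $(R^{-2\alpha}\Psi)'\ge-2\alpha\pi KR^{-\alpha-1}$, and $\Psi(R_0)\le C_1\mu(\mathbb T)+\pi K$. Integration gives $\Psi(R)\le C(K+\mu(\mathbb T))R^\alpha$. Every arc of positive $\mu$-measure contains such a point $x_0$, and (a) follows.

(b): Let $\varepsilon_0\le1$ and fix $r\in(1,2]$ with $r(1-\alpha)<1$. By (a), $g\in C^\alpha(\mathbb T)$. Thus $g\ge0$ on $\Gamma_C$ and $g=0$ on $\operatorname{supp}\mu$. For small $\delta>0$, define
$$
P_\delta:=e^{-\delta\Lambda},\quad A_\delta:=\frac1\delta\int_0^\delta P_y\,\mathrm dy,\quad G_\delta:=\frac{G-P_\delta G}\delta,\quad\mu_\delta(x):=\frac{\mu([x-\delta,x+\delta])}{2\delta}.
$$
Let $d_e$ be the distance to the endpoints of $\Gamma_C$, and let $x_0\in\operatorname{supp}\mu$. The function $g^-$ vanishes within distance $d_e(x_0)$ of $x_0$, and it is bounded by a multiple of $|x-x_0|^\alpha$. Therefore
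$$
P_\delta g(x_0)\ge-M\delta\,(\delta+d_e(x_0))^{\alpha-1},
$$
where $M$ may depend on $g$. Since $(1-P_\delta)/\delta=A_\delta\Lambda$ and $g(x_0)=0$, this gives
$$
A_\delta\mu(x_0)\le\bar\mu+|G_\delta(x_0)|+M(\delta+d_e(x_0))^{\alpha-1}.
$$

If $\mu_\delta(x)>0$, there is such an $x_0$ with $|x-x_0|\le\delta$, and $\mu_\delta(x)\le CA_\delta\mu(x_0)$. From $G_\delta'=(G'-P_\delta G')/\delta$ and Harnack's inequality we get $|G_\delta(x)-G_\delta(x_0)|\le CP_\delta|G'|(x)$. Hence, on all of $\mathbb T$,
$$
\mu_\delta\le C\big(\bar\mu+|G_\delta|+P_\delta|G'|+Md_e^{\alpha-1}\big). \tag{4.1}
$$

The function $G_\delta$ is the Hilbert transform of $A_\delta G'$, so $\|G_\delta\|_r\le C\|A_\delta|G'|\|_r$. The quantity $\|\mu_y\|_r^r$ is comparable to $y^{1-r}\sum_I\mu(I)^r$, where the sum runs over a partition into arcs of length about $y$. For $y\le\delta$, this shows
$$
\|P_y\mu\|_r\le C\|\mu_y\|_r\le C(\delta/y)^{1-1/r}\|\mu_\delta\|_r .
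$$
It follows that $\|A_\delta\mu\|_r+\|P_\delta\mu\|_r\le C\|\mu_\delta\|_r$. Now (4.1) yields
$$
\|\mu_\delta\|_r\le C\varepsilon_0\|\mu_\delta\|_r+M',
$$
where $C$ is absolute and $M'$ is independent of $\delta$. We choose $\varepsilon_0\le1/(2C)$ and let $\delta\to0$. ∎

We can now prove the first main result.

**Theorem 4.2.** Consider the setting of Section 2.1, assume (S), and let $\beta\in[0,1)$. There are $F_0>0$ and $C$, depending only on the geometry, $\mathbb A$ and $\beta$, with the following property. For every continuous $\mathcal F:\Gamma_C\to[0,F_0]$ and all $(f,h,\psi)\in\mathcal X$, problem (2.1) has exactly one solution. The solutions for two sets of data satisfy
$$
\|u^1-u^2\|_{H^\beta(\Omega)}\le C\,\|(f^1-f^2,\,h^1-h^2,\,\psi^1-\psi^2)\|_{\mathcal X}. \tag{4.2}
$$

*Proof.* We work with (2.3).

**Step 1** (Regularity)**:** For $\xi>0$, the first row of the principal symbol of $\mathcal N$ is $(c\xi)^{-1}(1,-\kappa)$. Hence the first component of $v=v_0+\mathcal Nt$ has the form
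$$
g=U\mu+G,\qquad\mu=\frac{p-(\operatorname{Re}\kappa)\,q}c,\qquad G'=\frac{\operatorname{Im}\kappa}c\,q+b, \tag{4.3}
$$
with $\|b\|_2\le C(\|v_0\|_{H^1}+\|t\|_{H^{-1/2}})$.

Let $(v,t)$ be a solution and $F_0\le\varepsilon_0/2\le1/2$. Then $p/2\le c\mu\le3p/2$ and $|G'|\le2F_0\mu+|b|\,\mathrm dx$. The function $G$ is continuous because $p$ has no atoms. Lemma 4.1 (b) gives $t\in L^r$, and therefore $v\in W^{1,r}$.

**Step 2** (Uniqueness and stability)**:** Let $(v^i,t^i)$ be solutions for the data $v_0^i$, $i=1,2$, and let $(g,s,p,q)$ be their difference. Almost everywhere on $\Gamma_C$,
$$
pg=-p^1g^2-p^2g^1\le0,\qquad qs\le\mathcal F\,(p^1-p^2)(|s^2|-|s^1|)\le F_0|p||s| .
$$
Outside $\Gamma_C$ we have $p=q=0$. For small $F_0$, Theorem 3.3 with $\theta=\beta-1/2$ gives
$$
\|v^1-v^2\|_{H^{\beta-1/2}}\le C\|\mathcal D(v_0^1-v_0^2)\|_r\le C\|v_0^1-v_0^2\|_{H^1}.
$$
By (2.3), the same bound holds for $t^1-t^2$ in $H^{\beta-3/2}$.

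The operator $\mathcal P\chi$ maps $H^{-1/2}$ to $H^1(\Omega)$. By duality and local $H^2$-regularity, it maps $H^{-3/2}$ to $L^2(\Omega)$. Interpolation and $u=u_\ell+\mathcal Pt$ yield (4.2), which includes uniqueness.

**Step 3** (Existence)**:** We use the fixed point scheme of [Nečas, Jarušek, Haslinger, 1980]. Let $\mathcal M$ be the set of non-negative measures $\varpi$ on $\Gamma_C$ with $[\varpi]_\alpha\le K$. It is convex and compact in $H^{-1/2}$, and on it weak-$\star$ convergence coincides with convergence in $H^{-1/2}$. For $\varpi\in\mathcal M$, let $v=(g,s)$ minimize
$$
\tfrac12\langle\mathcal D(v-v_0),v-v_0\rangle+\langle\mathcal F\varpi,|s|\rangle\qquad\text{subject to }g\ge0\text{ on }\Gamma_C .
$$
Then $t=(p,q):=\mathcal D(v-v_0)$ is supported in $\Gamma_C$, and (1.1) holds with $\mathcal F\varpi$ in place of $\mathcal Fp$. From $\langle t,v\rangle\le0$ we get $\|t\|_{H^{-1/2}}+\|v\|_{H^{1/2}}\le C\|v_0\|_{H^1}$.

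By (4.3), $g-U(p/c)$ has $C^\alpha$-seminorm at most $C(F_0K+\|v_0\|_{H^1})$. Lemma 4.1 (a) gives a bound of the same form for $[p]_\alpha$. Thus $\varpi\mapsto p$ maps $\mathcal M$ into itself if $CF_0\le1/2$ and $K$ is large.

For two measures, the variational inequalities imply
$$
\|v^1-v^2\|_{H^{1/2}}^2\le C\|v_0\|_{H^1}\,\|\mathcal F(\varpi^1-\varpi^2)\|_{H^{-1/2}}.
$$
As $\mathcal F$ is continuous, the map is continuous. Schauder's theorem provides a fixed point, and this is a solution. ∎

## 5. Non-uniqueness for continuous moduli

We now drop (S) and suppose that $\Gamma_C$ contains a segment. We use coordinates $(x,y)$ in which the segment lies in $\{y=0\}$ and $\Omega$ is locally $\{y>0\}$. A displacement $u$ with stress $\sigma$ then has the trace $(u_2,u_1)$ and the traction $(-\sigma_{22},-\sigma_{12})$.

Throughout, $B$ is a small half-disc of $\Omega$ whose diameter lies in the segment, and $x=0$ is its centre. The friction coefficient is a constant $F>0$. We fix a constant isotropic elasticity tensor $\mathbb A_0$.

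**Definition 5.1.** Let $\mathbb A$ be smooth on $\overline B$. A smooth traction $t=(p,q)$, with $(g,s):=Nt$, is an *$F$-mode in $B$* if, for a suitable unit of length, $[-6,6]$ lies in the open diameter of $B$ and

* (M1) $\operatorname{supp}p\subset[-5,5]$ and $\operatorname{supp}q\subset[-2,2]$;
* (M2) $g=0$ on $[-3,3]$, $xg>0$ for $3<|x|\le6$, and $xp<0$ for $2\le|x|<5$;
* (M3) $s>0$ on $[-5,5]$ and $q<F|p|$ on $[-2,2]$.

An $F$-mode is also an $F'$-mode for every $F'\ge F$. We first show that it is the difference of two solutions.

**Lemma 5.2.** Let $\mathbb A$ be continuous on $\overline\Omega$, and smooth except possibly at one interior point $x_\infty\notin\overline B$ of the segment. If there is an $F$-mode in $B$, then (2.1) has two different solutions for $h=0$, $\psi=0$ and some $f\in C^\infty(\overline\Omega)^2$.

*Proof.* By (M3), the compact sets
$$
K_1:=\{x\in[-5,2]:Fp+q\ge0\},\qquad K_2:=\{x\in[-2,5]:Fp-q\le0\}
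$$
are disjoint. They contain the supports of $(Fp+q)^+$ and $(Fp-q)^-$, respectively, and both of these functions are smooth for $|x|>2$. Take a smooth $0\le\vartheta\le1$ which is $0$ near $K_1$ and $1$ near $K_2$. There are smooth functions
$$
a_1\ge(Fp+q)^+,\qquad a_2\ge(Fp-q)^-,
$$
with equality for $|x|\ge3$, such that $a_1\vartheta=0$ and $a_2(1-\vartheta)=0$. Define $(p^i,q^i)$ by
$$
\begin{aligned}
Fp^1+q^1&=a_1,&Fp^1-q^1&=a_2+Fp-q,\\
Fp^2+q^2&=a_1-Fp-q,&Fp^2-q^2&=a_2 .
\end{aligned}
$$
These tractions are supported in $[-5,5]$, and their difference is $t$. All right-hand sides are non-negative, so $|q^i|\le Fp^i$. Moreover, $p^1=0$ for $x\ge3$ and $p^2=0$ for $x\le-3$.

On $[-5,5]$, set
$$
g^1:=g^+,\qquad g^2:=g^-,\qquad s^1:=\vartheta s\ge0,\qquad s^2:=(\vartheta-1)s\le0 .
$$
By (M2), the $g^i$ are smooth and $p^ig^i=0$. The conditions on $a_1$ and $a_2$ give $q^is^i=-Fp^i|s^i|$.

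The function $g$ is bounded on $\Gamma_C$, by the local $W^{1,m}$-estimates for the traction problem with continuous coefficients. We extend $g^2$ and $s^2$ to functions in $C_c^\infty(\Sigma)$ which are constant near $x_\infty$, with $g^2\ge g^-$ on $\Gamma_C$.

The map $\xi\mapsto(\mathbb A\operatorname{sym}(\xi\otimes\nu))\nu$ is invertible, so any traction can be attained by choosing the normal derivative. Hence there is a smooth $u^2\in V$, supported near a compact part of $\Sigma$ and constant near $x_\infty$, with trace $(g^2,s^2)$ and traction $(p^2,q^2)$. The force $f:=-\operatorname{div}\mathbb Ae(u^2)$ is smooth, and both $u^2$ and $u^1:=u^2+\mathcal Pt$ solve (2.1). ∎

The next lemma is the main construction. A small change of the moduli, spread over many scales, makes $|p|$ large on most of an interval without changing the boundary displacement.

**Lemma 5.3.** Let $\mathbb A=\mathbb A_0$ on $B$, and let $F,\varepsilon>0$. There is an elasticity tensor $\tilde{\mathbb A}$ which admits an $F$-mode in $B$, such that $\tilde{\mathbb A}-\mathbb A$ is smooth on $\overline\Omega$, vanishes outside $\overline B$, and has supremum norm less than $\varepsilon$.

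*Proof.* We change the tensor three times, each time by an arbitrarily small amount.

**Step 1** (A field on the half-plane)**:** Let $H$ be convolution with $\operatorname{pv}1/(\pi x)$. In a suitable unit of force, Flamant's solution on the half-plane satisfies
$$
g'=-Hp+\gamma q,\qquad s'=-Hq-\gamma p,
$$
with a constant $\gamma\in(0,1)$, see [Johnson, 1985, Chapter 2]. Let $p_*+iHp_*$ be the boundary value of the holomorphic function $-\gamma/(z\sqrt{1-z^2/16})$ on the upper half-plane, and let $q_*:=\pi\delta_0$. Then
$$
p_*=-\operatorname{pv}\frac{\gamma\,\mathbf 1_{|x|<4}}{x\sqrt{1-x^2/16}},\qquad g_*'=\frac{\gamma\,\mathbf 1_{|x|>4}}{|x|\sqrt{x^2/16-1}},
$$
and we normalize $g_*(0)=0$. Let $p_0,q_0,g_0$ be the convolutions of $p_*,q_*,g_*$ with an even mollifier $\eta\ge0$ which is positive exactly on $(-1,1)$. They satisfy (M1) and (M2). In addition,
$$
q_0>0\ \text{ for }|x|<1,\qquad p_0\ne0\ \text{ for }1\le|x|<5,\qquad\int p_0=0,\qquad\int q_0=\pi. \tag{5.1}
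$$
In particular, the strain of this field does not vanish on $[-4,4]\times\{0\}$.

**Step 2** (Transfer to the body)**:** For $t$ supported near the centre of $B$, the difference between $\mathcal Pt$ and Flamant's solution is bounded near the centre by $C_l\|t\|_1$ in every $C^l$-norm. This follows by cutting off Flamant's solution and using local regularity.

We apply the traction $\delta^{-1}(p_0+c_\delta\eta,q_0)(x/\delta)$ and take $\delta$ as the unit of length. The value $g(0)$ is an affine function of $c_\delta$, with slope $\pi^{-1}\log(1/\delta)+O(1)$ and bounded intercept. Hence $g(0)=0$ for some $c_\delta\to0$. As $\delta\to0$, the gradient of the displacement converges smoothly on bounded sets to that of Step 1. Also, $g\to g_0$ smoothly and $s=\log(1/\delta)+O(1)$ on $[-6,6]$.

Let $0\le\omega\le1$ be a fixed cut-off function, equal to $1$ on $[-4,4]\times\{0\}$ and supported where the limiting strain does not vanish. We add $\omega\,(\delta'x,\ g_0(x)-g(x))$ to the displacement and keep the stress. For small $\delta$ and $\delta'$, Lemma A.1 turns this into a small change of the tensor. By Sard's theorem, we can choose $\delta'$ such that the new $s'$ has finitely many zeros in $[-2,2]$.

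All conditions of Definition 5.1 now hold, except that $q<F|p|$ may fail in $(-1,1)$. The remaining changes leave $(g,s)$ fixed and alter the traction only in $(-1,1)$.

**Step 3** (The zeros of $s'$)**:** Let $Z$ be the finite set of zeros of $s'$ in $(-1,1)$. We have $q>0$ on $(-1,1)$. Take $\chi\in C_c^\infty(-1,1)$ with $\chi=1$ on $Z$. For any $\varepsilon'>0$, Lemma A.3 (b) provides $\lambda$ with $\|\lambda\|_*\le C$ and
$$
F(p+\varepsilon'\lambda)>q+1\quad\text{on }Z.
$$
We apply Lemma A.2 (a) with $p_1=\varepsilon'\chi\lambda$ and small $\varepsilon'$. Afterwards, the compact set $E_0:=\{x\in[-2,2]:q\ge F|p|\}$ is contained in $O_1:=(-1,1)\setminus Z$.

**Step 4** (Oscillations)**:** Take $\chi_1,\chi_2\in C_c^\infty(O_1;[0,1])$ with $\chi_1=1$ on $E_0$ and $\chi_2=1$ on $\operatorname{supp}\chi_1$. There is $d\in(0,1)$ such that $q\le F|p|-2d$ on $[-2,2]\cap\{\chi_1=0\}$. For $\varepsilon'>0$ and the lacunary sums $\Theta_J$ of Lemma A.3 (a), put
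$$
p_1:=\varepsilon'\chi_1\Theta_J,\qquad E_J:=\{x\in[-2,2]:q\ge F|p+p_1|-d\}.
$$
The compact sets $E_J$ lie in $\{\chi_1>0\}$, and their measure tends to zero as $J\to\infty$. For large $J$, Lemma A.3 (b) gives $\lambda\ge0$ with $\|\lambda\|_*\le C$ and $\varepsilon'\lambda\ge\|q\|_\infty+1$ on $E_J$. With $q_1:=-\varepsilon'\chi_2\lambda$, we obtain
$$
q+q_1\le F|p+p_1|-d\ \text{ on }[-2,2],\qquad\|(p_1,q_1)\|_*\le C\varepsilon'.
$$
The constants $C$ and $d$ and the set $\operatorname{supp}\chi_2$ do not depend on $\varepsilon'$ or $J$. For small $\varepsilon'$, Lemma A.2 (b) therefore yields a tensor and a traction which satisfy (M3) as well. ∎

To treat all $F$ with a single body, we need modes to survive later changes of the tensor.

**Lemma 5.4.** Suppose that $\mathbb A$ admits an $F$-mode in $B$. There is $\delta>0$ such that the same is true for every elasticity tensor $\tilde{\mathbb A}$ with $\tilde{\mathbb A}=\mathbb A$ on $B$ and $\|\tilde{\mathbb A}-\mathbb A\|_\infty<\delta$.

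*Proof.* For a given traction, the two displacements differ by a solution of the homogeneous system in $B$ with zero traction on the diameter. Hence $\tilde N-N$ maps $H^{-1/2}$-tractions supported in $[-5,5]$ to $C^l([-6,6])$ with norm $O(\delta)$, for every $l$.

Regard $[-6,6]$ as part of a circle, and take $\chi\in C_c^\infty(-5,5)$ with $\chi=1$ on $[-4,4]$. The operator
$$
T:=\chi N_{11}\chi+(1-\chi)(1+\Lambda)^{-1}(1-\chi)
$$
is elliptic and coercive on $H^{-1/2}$, so it is an isomorphism $H^1\to H^2$. For small $\delta$, the corresponding operator $\tilde T$ has a uniformly bounded inverse.

Let $t$ be the given mode, and solve $\tilde Tw=\chi\,(Nt-\tilde Nt)_1$. Then $w$ is smooth and $\|w\|_{H^1}=O(\delta)$. For $\tilde{\mathbb A}$, the traction $t+(\chi w,0)$ generates exactly the original $g$ on $[-4,4]$. Condition (M1) is preserved, and $p$ is unchanged outside $\operatorname{supp}\chi$. The remaining conditions are strict inequalities on compact sets, and they persist. ∎

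**Theorem 5.5.** Consider the geometry of Section 2.1, and suppose that $\Gamma_C$ contains a segment. Let $\mathbb A_0$ be a constant isotropic elasticity tensor and let $\varepsilon>0$. There is an elasticity tensor $\mathbb A\in C(\overline\Omega)$, smooth except at one point of $\Gamma_C$ and satisfying $\|\mathbb A-\mathbb A_0\|_\infty\le\varepsilon$, with the following property. For every constant friction coefficient $F>0$ there is $f\in C^\infty(\overline\Omega)^2$ such that (2.1), with $h=0$ and $\psi=0$, has at least two solutions.

*Proof.* We may assume that $\varepsilon$ is smaller than the ellipticity constant of $\mathbb A_0$. Choose half-discs $B_n$ with disjoint closures which shrink to an interior point $x_\infty\notin\bigcup_n\overline{B_n}$ of the segment.

Given $\mathbb A_{n-1}$, Lemma 5.3 provides a tensor $\mathbb A_n$ which differs from $\mathbb A_{n-1}$ only in $\overline{B_n}$, admits a $1/n$-mode there, and satisfies
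$$
\|\mathbb A_n-\mathbb A_{n-1}\|_\infty<2^{-n}\min(\varepsilon,\delta_1,\dots,\delta_{n-1}).
$$
Here $\delta_n$ is the number that Lemma 5.4 assigns to $\mathbb A_n$ and $B_n$.

The uniform limit $\mathbb A$ is continuous, and it is smooth away from $x_\infty$. It agrees with $\mathbb A_n$ on $B_n$, and $\|\mathbb A-\mathbb A_n\|_\infty<\delta_n$. So it admits a $1/n$-mode for every $n$. We choose $n\ge1/F$ and apply Lemma 5.2. ∎

The construction also shows that (4.2) has no counterpart in the energy spaces, even for a homogeneous body.

**Corollary 5.6.** Let $\Gamma_C$ contain a segment and let $\mathbb A=\mathbb A_0$. Let $\psi=0$, and let the friction coefficient be a constant $F\in(0,F_0]$, with $F_0$ from Theorem 4.2. Then the solution map $V^\star\rightrightarrows V$, $\ell\mapsto u$, of (2.1) does not have the Aubin property at $(0,0)$.

*Proof.* Given $\varepsilon>0$, Lemmas 5.3 and 5.2 provide a smooth tensor $\tilde{\mathbb A}$, with form $\tilde a$, and two solutions $u^1\ne u^2$ for one load $\ell$. These functions solve the problem for $\mathbb A_0$ with the loads $\ell^i:=\ell+(a-\tilde a)(u^i,\cdot)$, and
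$$
\|\ell^1-\ell^2\|_{V^\star}\le\varepsilon\,\|u^1-u^2\|_V .
$$
The $\ell^i$ are given by smooth volume and surface forces. By Theorem 4.2, $u^i$ is therefore the only solution for $\ell^i$. Since the problem is positively homogeneous, both pairs $(\ell^i,u^i)$ can be scaled into any neighbourhood of $(0,0)$. ∎

## 6. Conclusion

In the plane, small friction implies uniqueness when the contact boundary and the nearby moduli are smooth, and it need not do so when the moduli are merely continuous. In the smooth case, the map from $L^2$ forces to states in $H^\beta(\Omega)$, $\beta<1$, is globally Lipschitz continuous for sufficiently small friction. This is the basic requirement for treating the corresponding control problems by variational analysis without discretization.

The threshold $F_0$ comes from a compactness argument and is not explicit. We have not determined the weakest modulus of continuity of $\mathbb A$ which gives uniqueness. The uniqueness proof does not cover corners on the contact boundary, general loads in $V^\star$, or three dimensions.

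## A. Auxiliary results

The first lemma absorbs a defect in Hooke's law into the tensor.

**Lemma A.1.** Let $e$ and $\sigma$ be fields of symmetric matrices such that $D:=\sigma-\mathbb Ae$ is smooth. Suppose that $e$ is smooth and non-zero near $\operatorname{supp}D$, and that $|D|\le\varepsilon|e|$. Then $\sigma=\tilde{\mathbb A}e$ for a symmetric $\tilde{\mathbb A}$ such that $\tilde{\mathbb A}-\mathbb A$ is smooth, supported in $\operatorname{supp}D$ and bounded by $3\varepsilon$.

*Proof.* Take
$$
\tilde{\mathbb A}:=\mathbb A+\frac{D\otimes e+e\otimes D}{|e|^2}-\frac{(D:e)\,e\otimes e}{|e|^4}.\qquad∎
$$

Let $\|\cdot\|_*$ be the norm of the Besov space $B^0_{\infty,\infty}(\mathbb R)$. We use the following standard facts, see [Triebel, 1983].

* Multiplication by a test function is bounded in this norm.
* If $u$ is supported in a fixed compact set, its primitive $\int_{-\infty}^xu$ is bounded by $C\|u\|_*$.
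* Let $\varphi\in C_c^\infty(\mathbb R)$, $\varphi_y:=y^{-1}\varphi(\cdot/y)$ and $0<y\le1$. Then $|\varphi_y*u|\le C(1+|\log y|)\|u\|_*$. If $\int\varphi=0$, the logarithm can be omitted.

**Lemma A.2.** In the setting of Section 5, let $\mathbb A$ be smooth on $\overline B$. Let $t=(p,q)$ be smooth with compact support in the open diameter, and put $(g,s):=Nt$. Let $K$ be a compact subset of the open diameter, and let $O$ be a neighbourhood of $K$ in $\mathbb R^2$. Consider a smooth $t_1=(p_1,q_1)$ supported in $K$, and suppose that

(a) $q\ne0$ on $K$ and $q_1=0$, or

(b) $s'\ne0$ on $K$.

If $\|t_1\|_*$ is sufficiently small, there are an elasticity tensor $\tilde{\mathbb A}$ and a traction $\tilde t$ such that $\tilde N\tilde t=(g,s)$ and
$$
\|\tilde{\mathbb A}-\mathbb A\|_\infty+\|\tilde t-t-t_1\|_\infty\le C\|t_1\|_* .
$$
The differences $\tilde{\mathbb A}-\mathbb A$ and $\tilde t-t$ are smooth and supported in $O$. The constant $C$ and the required smallness do not depend on $t_1$.

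*Proof.* Let $u:=\mathcal Pt$ and $\sigma:=\mathbb Ae(u)$. We shrink $O$ so that, on $O\cap\Omega$, the function $|\sigma_{12}|$ in case (a), or $|e_{11}(u)|$ in case (b), has a positive lower bound. We write $\approx$ for equality on this set up to a term bounded by $C\|t_1\|_*$.

Take $\varphi\in C_c^\infty(\mathbb R)$ with integral one and vanishing first and second moments. The field
$$
T(x,y)=(T_1,T_2):=\varphi_y*(q_1,p_1)(x)
$$
is smooth up to $y=0$. By the facts above, $yT\approx0$, $y\nabla T\approx0$ and $y^2\nabla^2T\approx0$.

Let $\nu=(0,1)$, and let $M(x)$ be the inverse of $\xi\mapsto-(\mathbb A(x,0)\operatorname{sym}(\xi\otimes\nu))\nu$. The displacement $w:=yMT$ vanishes for $y=0$, and $\nabla w\approx MT\otimes\nu$. Hence, for a smooth vector $l(x)$,
$$
e_{11}(w)\approx0,\qquad\mathbb Ae(w)\approx\begin{pmatrix}l\cdot T&-T_1\\-T_1&-T_2\end{pmatrix}.
$$

Let $Q_1'=q_1$ and $P_1''=p_1$, where $Q_1$ and $P_1$ vanish to the left of $K$. Define the Airy function
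$$
\Phi:=-\varphi_y*P_1+y\,\varphi_y*Q_1+\tfrac12y^2\,l\cdot T .
$$
Since $\partial_y^n(\varphi_y*v)=((-x)^n\varphi)_y*v^{(n)}$, the moment conditions give
$$
\Phi_{xx}\approx-T_2,\qquad\Phi_{xy}\approx T_1,\qquad\Phi_{yy}\approx l\cdot T .
$$
Moreover, $w\approx0$, $\Phi\approx0$ and $\nabla\Phi\approx0$.

Take $\omega\in C_c^\infty(O)$ with $\omega=1$ near $K$, and set
$$
\tilde u:=u+\omega w,\qquad\tilde\sigma:=\sigma+\begin{pmatrix}(\omega\Phi)_{yy}&-(\omega\Phi)_{xy}\\-(\omega\Phi)_{xy}&(\omega\Phi)_{xx}\end{pmatrix}.
$$
Then $\operatorname{div}\tilde\sigma=0$, $\tilde\sigma\approx\mathbb Ae(\tilde u)$ and $\operatorname{tr}\tilde u=(g,s)$. The traction $\tilde t$ of $\tilde\sigma$ satisfies $\tilde t\approx t+t_1$.

In case (a) we have $\tilde\sigma_{12}\approx\sigma_{12}$, and in case (b) we have $e_{11}(\tilde u)\approx e_{11}(u)$. In both cases, $|e(\tilde u)|$ has a positive lower bound on $O\cap\Omega$, independent of $t_1$, once $\|t_1\|_*$ is small. Lemma A.1 completes the proof. ∎

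Finally, we need functions which are large although their Besov norm is not.

**Lemma A.3.** There is an absolute constant $C$ such that the following holds.

(a) The sums $\Theta_J(x):=\sum_{n=1}^J\cos(2^nx)$ satisfy $\|\Theta_J\|_*\le C$, and $|\Theta_J|\to\infty$ in measure on bounded intervals.

(b) If $M>0$ and $E\subset[-2,2]$ is compact with $|E|<e^{-M}$, there is a smooth $\lambda\ge0$ with $\lambda\ge M$ on $E$ and $\|\lambda\|_*\le C$.

*Proof.* (a): Each dyadic frequency block contains a bounded number of terms, which gives the norm bound. By the central limit theorem of [Salem, Zygmund, 1947], $\Theta_J/\sqrt{J/2}$ converges in distribution to a standard Gaussian on each period.

(b): Choose a smooth $2\pi$-periodic $\omega\ge0$ with mean at most one and $\omega\ge e^M$ on $E$. Let $\Xi$ be holomorphic in $\mathbb D$, with $\operatorname{Re}\Xi=1+\omega$ on $\mathbb T$ and $\Xi(0)$ real. Then $\lambda:=\log|\Xi|\ge\log(1+\omega)$ on $\mathbb T$. The mean of $\lambda$ lies in $[0,\log2]$, and its conjugate function $\arg\Xi$ is bounded by $\pi/2$. Conjugation maps $L^\infty$ boundedly into the periodic functions of $B^0_{\infty,\infty}$. ∎
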